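\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\newtheorem{remark}{Remark}

\title{A short convergence proof for explicit pseudo-transient continuation
with the trust-region updating strategy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the global convergence theorem of Luo, Xiao, Lv and
Zhang for their explicit continuation method, which switches between an L-BFGS
preconditioner and the inverse Hessian. The original proof rests on two-sided
estimates for the eigenvalues of the L-BFGS matrix. We replace the lower estimate
by one completed square, and we show that the upper estimate is unnecessary: the
iterations that reduce the time step are exactly those that count towards
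switching the L-BFGS formula off. The proof does not use the Lipschitz assumption
of the original theorem, and it gives $\lim\|g_k\|=0$ in place of
$\liminf\|g_k\|=0$.
\end{abstract}

\noindent\textbf{Keywords} continuation method $\cdot$ trust-region updating
strategy $\cdot$ quasi-Newton method $\cdot$ global convergence

\section{Introduction}

Let $f:\mathbb{R}^n\to\mathbb{R}$ be twice continuously differentiable, with
gradient $g$. We are concerned with the problem
\begin{equation}\label{UNOPT}
  \min_{x\in\mathbb{R}^n} f(x).
\end{equation}
Pseudo-transient continuation treats it by following a differential equation to
its steady state \cite{KK}, and the time step can be controlled in the same way
as a trust-region radius \cite{Higham,LXL}. Luo, Xiao, Lv and Zhang \cite{LXLZ}
proposed an explicit method of this kind, called Eptctr. Their main result
\cite[Theorem 1]{LXLZ} states that its iterates satisfy $\liminf\|g(x_k)\|=0$,
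provided that, on the initial level set, $f$ is bounded below, $g$ is Lipschitz
continuous, and the Hessian is bounded and uniformly positive definite.

Much of their proof is a spectral analysis of the L-BFGS matrix. They show that
it is positive definite, derive a quadratic equation for its two nontrivial
eigenvalues, and bound the roots from below. They then bound the roots from
above, by means of a curvature safeguard and the Lipschitz constant, in order to
keep the time step away from zero. The same argument appears for linear
constraints in \cite{LLX}. Luo and Xiao \cite[Lemma 2]{LX} later obtained the two
bounds from the trace and the determinant of the inverse matrix. For regularized
quasi-Newton methods, Kanzow and Steck \cite[Theorem 3.4]{KS} need only a
one-sided bound, but their proof relies on a regularization term and an angle
test, neither of which is present in Eptctr.

Our proof has no spectral analysis. It starts from the fact that the counter
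which triggers the switch in Eptctr is the number of reductions of the time step.
If the counter never reaches five, the time step is bounded below trivially. If
it does, only finitely many L-BFGS directions are ever computed, and finitely
many directions need no uniform estimate. Thus the upper bound is never required,
and the lower bound is a one-line identity.

The other ingredients are classical. Bounding the step parameter from below and
summing the decreases of $f$ is the usual trust-region scheme \cite{CGT}, also
followed in \cite{LXLZ}. Hager and Zhang \cite{HZ} prove sufficient descent for a
related direction by what amounts to completing a square. Following a ray up to
the first zero of the directional derivative goes back to Curry \cite{Curry}.
Asking whether a hybrid method takes finitely many quasi-Newton steps is also a
familiar device; see for instance \cite{vdB}. What we have not seen elsewhere is
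its use, through the counter, to remove the upper bound from the analysis of
Eptctr.

Section 2 recalls the method. Section 3 contains the complete proof, which uses
no result from the cited papers. Section 4 concludes.

\section{Explicit pseudo-transient continuation}

The method described in this section is that of \cite{LXLZ}. Norms are Euclidean,
and $g_k=g(x_k)$.

\subsection{The explicit continuation method}

The method discretizes a preconditioned gradient flow $dx/dt=-H(x)g(x)$. Given a
point $x_k$, a direction $d_k=-H_kg_k$ and a time step $\Delta t_k>0$, it tries
the step
\begin{equation}\label{STEP}
  s_k=\alpha_kd_k,\qquad \alpha_k=\frac{\Delta t_k}{1+\Delta t_k}\in(0,1).
\end{equation}
We write $p_k=-g_k^Td_k$ for the initial rate of decrease of $f$ along $d_k$.

\subsection{The trust-region updating strategy}

The model of \cite{LXLZ} predicts the decrease
$-\frac{1+0.5\Delta t_k}{1+\Delta t_k}\,g_k^Ts_k=\alpha_k(1-\alpha_k/2)p_k$, so
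the ratio of the actual to the predicted decrease is
\begin{equation}\label{RHO}
  \rho_k=\frac{f(x_k)-f(x_k+\alpha_kd_k)}{\alpha_k(1-\alpha_k/2)\,p_k}.
\end{equation}
The step is \emph{accepted} if $\rho_k>\eta_a$ and \emph{rejected} otherwise. The
next time step is
\begin{equation}\label{DT}
  \Delta t_{k+1}=
  \begin{cases}
    \gamma_1\Delta t_k, & |1-\rho_k|<\eta_1,\\
    \Delta t_k,         & \eta_1\le|1-\rho_k|<\eta_2,\\
    \gamma_2\Delta t_k, & |1-\rho_k|\ge\eta_2.
  \end{cases}
\end{equation}
In the last case we call iteration $k$ \emph{bad}. The values used in \cite{LXLZ}
are $\eta_a=10^{-6}$, $\eta_1=1/4$, $\eta_2=3/4$, $\gamma_1=2$ and
$\gamma_2=1/2$. We allow any values with
\[
  0<\eta_1<\eta_2<1,\qquad 0<\eta_a\le1-\eta_2,\qquad 0<\gamma_2<1\le\gamma_1 .
\]
Thus the time step decreases exactly at the bad iterations, and every iteration
with a rejected step is bad.

\subsection{The switching preconditioning technique}

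Two kinds of direction are used. The \emph{Newton direction} solves
$B_kd_k=-g_k$, where $B_k=\nabla^2f(x_k)$. The \emph{L-BFGS direction} is
$d_k=-H_kg_k$, where
\begin{equation}\label{LBFGS}
  H_k=I-\frac{ys^T+sy^T}{s^Ty}+2\,\frac{\|y\|^2}{(s^Ty)^2}\,ss^T,
  \qquad s=x_k-x_{k-1},\quad y=g_k-g_{k-1}.
\end{equation}
This formula is taken in \cite{LXLZ} from Ullah, Sabi'u and Shah \cite{USS}.

\begin{algo}[the Eptctr method \cite{LXLZ}]\label{ALG}
Choose $x_0$, $\Delta t_0>0$ and $\theta\ge0$ (in \cite{LXLZ},
$\Delta t_0=10^{-2}$ and $\theta=10^{-6}$). For $k=0,1,2,\ldots$, as long as
$g_k\neq0$, do the following.
\begin{enumerate}
\item Let $K_{bad}$ be the number of bad iterations among $0,\ldots,k-1$.
\item If $k\ge1$ and step $k-1$ was rejected, keep $d_k=d_{k-1}$. Otherwise
  compute a new direction: the L-BFGS direction if $k\ge1$, $K_{bad}<5$ and
  $|s^Ty|>\theta\|s\|^2$, and the Newton direction in all other cases.
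\item Compute $s_k$ and $\rho_k$ from \eqref{STEP} and \eqref{RHO}. Put
  $x_{k+1}=x_k+s_k$ if the step is accepted, and $x_{k+1}=x_k$ if it is rejected.
\item Compute $\Delta t_{k+1}$ from \eqref{DT}.
\end{enumerate}
\end{algo}

A rejection leaves both the point and the direction unchanged, so every $d_k$ is
a Newton or an L-BFGS direction at the current point $x_k$. As in the analysis of
\cite{LXLZ}, the Hessian is exact and the stopping tolerance is zero.
Remark \ref{REMVAR} covers the variants that occur in the implementation.

\section{Algorithm analysis}

Let $S_f=\{x: f(x)\le f(x_0)\}$. Throughout this section we assume that there are
constants $0<m\le M$ with
\begin{equation}\label{HESS}
  m\|z\|^2\le z^T\nabla^2f(x)z\le M\|z\|^2
  \qquad\text{for all } x\in S_f,\ z\in\mathbb{R}^n .
\end{equation}
The set $S_f$ need not be convex, connected or bounded. We also assume that
$g_k\ne0$ for all $k$, since otherwise the algorithm stops at a stationary point.
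We first check that both kinds of direction give descent.

\begin{lemma}\label{LEMDESC}
Let $c=\min\{1/2,\ m/M^2\}$. For every $k$ we have $x_k\in S_f$,
$p_k\ge c\|g_k\|^2$ and $f(x_{k+1})\le f(x_k)$. If $d_k$ is a Newton direction,
then also $p_k\ge m\|d_k\|^2$.
\end{lemma}

\begin{proof}
Suppose inductively that $x_k\in S_f$. For a Newton direction, $g_k=-B_kd_k$ and
\eqref{HESS} give
\begin{equation}\label{NEWT}
  p_k=d_k^TB_kd_k\ge m\|d_k\|^2\ge (m/M^2)\|g_k\|^2 .
\end{equation}
For an L-BFGS direction built from $s$ and $y$, put $w=(s^Tg_k/s^Ty)\,y$. Then
\eqref{LBFGS} gives
\begin{equation}\label{SQUARE}
  p_k=\|g_k\|^2-2g_k^Tw+2\|w\|^2=\tfrac12\|g_k\|^2+\tfrac12\|g_k-2w\|^2 .
\end{equation}
In both cases $p_k\ge c\|g_k\|^2>0$. By \eqref{RHO}, an accepted step therefore
lowers $f$. Hence $f(x_{k+1})\le f(x_k)$ and $x_{k+1}\in S_f$.
\end{proof}

The next lemma is where the counter takes the place of an upper bound on $H_k$.

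\begin{lemma}\label{LEMDT}
The time steps satisfy $\inf_k\Delta t_k>0$.
\end{lemma}

\begin{proof}
If there are fewer than five bad iterations, then
$\Delta t_k\ge\gamma_2^4\Delta t_0$ for all $k$. Otherwise no new L-BFGS
direction is computed after the fifth one. The quotient $\|d_k\|^2/p_k$ then
takes only finitely many values on L-BFGS directions, and it is at most $1/m$ on
Newton directions. So there is $\kappa>0$ with
\[
  M\|d_k\|^2\le\kappa\,p_k\qquad\text{for all }k .
\]

Fix $k$ and put $\psi(t)=-g(x_k+td_k)^Td_k/p_k$, so that $\psi(0)=1$. Let $\tau$
be the first positive zero of $\psi$, or $\tau=\infty$ if there is none. On
$[0,\tau)$ the function $f(x_k+td_k)$ decreases, so $x_k+td_k\in S_f$, and
\eqref{HESS} gives $|\psi'(t)|\le M\|d_k\|^2/p_k\le\kappa$. Hence
$|\psi(t)-1|\le\kappa t$ on $[0,\tau)$, which forces $\tau\ge1/\kappa$.

Now suppose that $\Delta t_k\le\delta:=\eta_2/(2\kappa+1)$. Then
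$\alpha_k<\delta<\tau$. By the mean value theorem, the numerator of \eqref{RHO}
equals $\alpha_kp_k\psi(\xi)$ for some $\xi\in(0,\alpha_k)$. Therefore
\[
  |\rho_k-1|=\frac{|\psi(\xi)-1+\alpha_k/2|}{1-\alpha_k/2}
  \le(2\kappa+1)\alpha_k<\eta_2 ,
\]
and iteration $k$ is not bad. So the time step is reduced only when it exceeds
$\delta$, and $\Delta t_k\ge\min\{\Delta t_0,\gamma_2\delta\}$ for all $k$.
\end{proof}

We can now prove \cite[Theorem 1]{LXLZ}, without its Lipschitz assumption and
with a full limit.

\begin{theorem}\label{THM}
Let $f$ be twice continuously differentiable, bounded below on $S_f$, and satisfy
\eqref{HESS}. Then Algorithm \ref{ALG} either stops at a stationary point or
generates a sequence with
\[
  \lim_{k\to\infty}\|g_k\|=0 .
\]
\end{theorem}

\begin{proof}
By Lemma \ref{LEMDT}, $a=\inf_k\alpha_k$ is positive. The same lemma shows that
infinitely many steps are accepted, because each rejection multiplies the time
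step by $\gamma_2<1$. For an accepted step, \eqref{RHO} and Lemma \ref{LEMDESC}
give
\[
  f(x_k)-f(x_{k+1})\ge\tfrac12\,\eta_a\,a\,c\,\|g_k\|^2 .
\]
The left side tends to zero, since $f(x_k)$ is nonincreasing and bounded below.
So $g_k\to0$ along the accepted steps. Finally, rejections do not move the point,
so $g_k=g_j$, where $j\ge k$ is the index of the next accepted step. Hence
$g_k\to0$.
\end{proof}

The remarks below are not needed for the proof.

\begin{remark}\label{REMVAR}
The text and the pseudocode of \cite{LXLZ} differ slightly: they have
$K_{bad}\le5$ and $K_{bad}<5$ respectively, and they break the ties
$\rho_k=\eta_a$ and $|1-\rho_k|=\eta_1$ differently. We followed the pseudocode,
but the proof works for any finite threshold and either tie rule.

Moreover, $B_k$ enters only through \eqref{NEWT}, which needs
$z^TB_kz\ge m\|z\|^2$ and $\|B_k\|\le M$, but not symmetry. So $B_k$ may be the
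Hessian at an earlier iterate. It may also be a difference approximation of such
a Hessian, as in the implementation in \cite{LXLZ}, provided that the error has
norm at most $m/2$; one then replaces $m$ and $M$ by $m/2$ and $M+m/2$. Some
accuracy condition is necessary in that case, because the difference points may
lie outside $S_f$, where \eqref{HESS} says nothing.
\end{remark}

\begin{remark}
The estimate of $|\rho_k-1|$ in \cite[Lemma 3]{LXLZ} applies the Lipschitz
inequality along the trial segment. That inequality is assumed only on $S_f$, and
it is not verified there that the segment lies in $S_f$. The second paragraph of
the proof of Lemma \ref{LEMDT} includes this verification for all the steps that
matter.
\end{remark}

\begin{remark}\label{REMEX}
Theorem \ref{THM} and its proof remain valid if the L-BFGS directions are
replaced by arbitrary directions with $p_k\ge\frac12\|g_k\|^2$, however long they
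are. Without the switch this would be false, so the counter is essential to the
argument. Indeed, take the parameters of \cite{LXLZ}, $f(x)=\frac12\|x\|^2$ on
$\mathbb{R}^2$, $x_0\ne0$, and at every iteration
\[
  d_k=-x_k+\beta_kJx_k,\qquad \beta_k^2=\frac{4(2-\alpha_k)}{5\alpha_k},
\]
where $J$ is the rotation by a right angle. Then $p_k=\|g_k\|^2$ and
$\rho_k=1-\alpha_k\beta_k^2/(2-\alpha_k)=1/5$. Every step is accepted and every
iteration is bad, so $\Delta t_k=2^{-k}\Delta t_0$. Since
$\|x_{k+1}\|\ge\|x_k\|/(1+\Delta t_k)$, we get
$\|g_k\|\ge e^{-2\Delta t_0}\|g_0\|$ for all $k$.
\end{remark}

\section{Conclusions}

The global convergence of Eptctr follows from the identity \eqref{SQUARE}, the
mean value theorem along a ray, and the fact that five reductions of the time
step switch the L-BFGS formula off. No eigenvalue of the L-BFGS matrix has to be
computed, and no bound on its norm is needed. The Lipschitz assumption can be
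dropped, and the curvature safeguard serves only to prevent division by zero. The
price is that our lower bound on the time step depends on the finitely many
L-BFGS directions of the given run. This does not affect the convergence theorem,
but it means that the argument does not by itself give a worst-case iteration
count.

\end{document}
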